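# How Many Noise-Free Sensors Can an Iterated Extended Kalman Filter Lock In?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goffin et al. proved that the Iterated Invariant Extended Kalman Filter (IterIEKF) locks in noise-free information: a belief compatible with an invariant measurement on a Lie group stays compatible under further updates. We study how far this extends to sensors with no group structure, for filters that apply a Kalman correction through a fixed smooth retraction. Given any three smooth sensors that satisfy constant-rank conditions on a contractible domain, we construct a filter with the same update guarantees and no covariance reset. With a reset, any four such sensors can be handled. Both numbers are optimal, even locally in the plane. For $m$ generic sensors with $p<n$ outputs each and a state of dimension $n$, local lock-in without reset is possible exactly when $m<n^2/(p(n-p))$. We determine the corresponding threshold with reset within a factor of two. Finally, ranges to distinct anchors in dimension $n=2$ or $3$ can be locked on some open set if and only if there are at most $n+2$ anchors or they lie in a hyperplane.

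## I. Introduction

A linear Kalman filter that has processed a noise-free measurement never contradicts it in a later update of the same state. The Extended Kalman Filter (EKF) and its iterated version [2] lose this property. Their corrections follow the tangent space of the observed set, and so they leave the set when it is curved.

Goffin, Barrau, Bonnabel, Brüls and Sacré [1], building on [3], recovered the property for measurements $y=\chi d$ of a state $\chi$ in a matrix Lie group. Their IterIEKF uses the ordinary Riccati update. They also proved the property for an adaptation of the filter of [4], which resets the covariance after moving the estimate. These guarantees have since been used in legged odometry and landmark navigation [5], [6], and an iterated equivariant filter has been developed [7]. All these constructions start from a group action.

In this note, we ask whether the group is needed. We allow any smooth retraction in place of the group exponential, as in [8]–[10], and obtain three sets of results.

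1. Under constant-rank conditions, **any three sensors can be locked without reset** on a contractible domain, and **any four can be locked with reset** (Theorems 1 and 2). The state and output dimensions are arbitrary.
2. Neither number can be increased. For generic sensors, we decide local reset-free lock-in for every list of output dimensions (Theorem 3). For equal output dimensions, we find the threshold with reset within a factor of two (Theorem 4). The reset can raise the number of sensors from linear to quadratic in the state dimension.
3. For range sensors in the plane and in space, we classify all anchor layouts that can be locked on some open set (Theorem 5).

Two other lines of work are close to ours. In filtering, state-dependent frames have been used to make the unobservable subspace constant, with a group [11] or without one [12]. We use this idea for the kernels of several sensors at once, together with the classical normal form of three subspaces [13]. In geometry, the level sets of several sensors form a *web*. Pirio [14] and Goldberg and Lychagin [15], extending a classical planar result, proved that $n+2$ foliations by hypersurfaces in general position are totally geodesic for a unique projective connection. The geometry behind the scalar case of Theorem 4 is therefore theirs, and [14] also discusses examples beyond hypersurfaces. To our knowledge, the link with lock-in, the four-sensor construction in arbitrary codimensions, the reset-free lower bound and the range classification are new.

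Section II defines the filters. Section III gives the constructions and lower bounds. Section IV treats a load suspended by cables. Throughout, smooth means $C^\infty$, and $A^\dagger$ is the Moore–Penrose pseudo-inverse.

## II. The Iterated EKF with a General Retraction

We first define the class covered by the lower bounds, and then the algorithm used in the constructions. Only the update step is considered.

### A. The class of filters

The state $x$ lies in an open set $M\subset\mathbb R^n$, for instance a chart of a Lie group. A *suite* is a list of smooth sensors $h_i:M\to\mathbb R^{p_i}$, $i=1,\dots,m$.

A *retraction* is a smooth map $(x,\xi)\mapsto x\boxplus\xi\in M$, defined at least for small $\xi\in\mathbb R^n$, such that $x\boxplus0=x$ and
$$E(x):=\partial_\xi(x\boxplus\xi)|_{\xi=0}$$
is invertible. A belief $(\hat x,P)$, with $P\succeq0$, represents $x=\hat x\boxplus\xi$ with $\xi\sim\mathcal N(0,P)$. The Jacobian of sensor $i$ is $H_i(x)=Dh_i(x)E(x)$.

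**Definition 1.** A *Gaussian filter* consists of a retraction and an update rule. Given a belief and a reading $y$ of sensor $j$ with noise covariance $N\succ0$, the rule returns a belief $(\hat x^+,P^+)$ with $\hat x^+=\hat x\boxplus\delta$, where
$$\delta\in\operatorname{Im}P,\qquad \delta=PH_j^T(H_jPH_j^T+N)^{-1}z+o(\|z\|)\tag{1}$$
as $z=y-h_j(\hat x)\to0$. Here $H_j=H_j(\hat x)$. The filter is *reset-free* if these updates satisfy $\operatorname{Im}P^+=\operatorname{Im}P$.

The Riccati update $P^+=(I-KH)P$ is reset-free at any linearization point. For a general Gaussian filter, $P^+$ is unrestricted. The retraction may be designed for the suite, but it does not depend on $P$ or on past readings.

### B. The iterated update

**Algorithm 1.** The input is a belief $(\hat x,P)$ and a reading $y$ of a smooth output $h$, with $N\succ0$ or $N=0$.

1. Set $g(\xi)=h(\hat x\boxplus\xi)$, $G(\xi)=Dg(\xi)$, and $K=PG^T(GPG^T+N)^\dagger$.
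2. Starting from $\xi=0$, iterate $\xi\leftarrow K(\xi)\big(y-g(\xi)+G(\xi)\xi\big)$ at least once. Let $\delta$ be the last iterate or the limit.
3. Set $\hat x^+=\hat x\boxplus\delta$.
4. Update the covariance in one of two ways.
   - **Version 1a (no reset):** $P^+=(I-K(0)G(0))P$.
   - **Version 1b (reset):** $P^+=J(I-K(\delta)G(\delta))PJ^T$, where $J=E(\hat x^+)^{-1}\partial_\xi(\hat x\boxplus\xi)|_{\xi=\delta}$.

For $\chi\boxplus\xi=\chi\exp(\xi)$, these are the IterIEKF and the adapted LG-IterEKF of [1], up to the normalization of the residual.

Both versions satisfy Definition 1. Indeed, $\operatorname{Im}K\subset\operatorname{Im}P$. For $N\succ0$, the iteration map equals $K(0)z+O(\|\xi\|^2+\|\xi\|\|z\|)$, so all iterates equal $K(0)z+O(\|z\|^2)$, uniformly, for small $z$.

## III. Theoretical Properties and Their Limits

We take the notion of compatibility from [1, Def. 2].

**Definition 2.** A belief is *compatible* with $h_i(x)=y_i$ if
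$$h_i(\hat x)=y_i\quad\text{and}\quad H_i(\hat x)PH_i(\hat x)^T=0.$$
A Gaussian filter *locks* the suite if, for every $i$ and $y_i$, every compatible belief remains compatible after a noisy update by any sensor of the suite.

The lower bounds use only this requirement. The constructions give the following stronger properties. The first two correspond to Theorems 1 and 2 and Proposition 3 of [1].

- **P1.** A noise-free update by sensor $j$ gives $H_j(\hat x^+)P^+H_j(\hat x^+)^T=0$.
- **P2.** A belief compatible with $h_i(x)=y_i$ is supported on that set. It stays compatible after an update by any smooth output, noisy or not, for any number of iterations.
- **P3.** Suppose $\operatorname{Im}P=\bigcap_{i\in S}\ker H_i(\hat x)$, with $S$ possibly empty, and the true state satisfies $h_i(x)=h_i(\hat x)$ for $i\in S$. If $x$ is close enough to $\hat x$, the noise-free iteration for $y=h_j(x)$ converges. At its limit, $h_j(\hat x^+)=y$ and $\operatorname{Im}P^+=\bigcap_{i\in S\cup\{j\}}\ker H_i(\hat x^+)$.

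We say that a suite *admits* Algorithm 1a, or 1b, on $M$ if that version has P1–P3 for some retraction defined on all of $M\times\mathbb R^n$.

**Definition 3.** Let $V_i(x)=\ker Dh_i(x)$. The suite is *regular* if the spaces $V_i(x)$, all their intersections, and the sums of any three of them have constant dimensions. It is *jointly observable* at $x$ if $\bigcap_iV_i(x)=\{0\}$.

By semicontinuity of rank, every smooth suite is regular near each point of an open dense set.

### A. Two sufficient conditions

The first condition asks for a smooth frame $E:M\to GL_n(\mathbb R)$ and fixed subspaces $W_i$ such that
$$\ker\big(Dh_i(x)E(x)\big)=W_i\qquad\text{for all }x,i.\tag{2}$$
Each Jacobian is then constant up to a left factor, as in invariant filtering.

The second asks for homogeneous quadratic maps $\Gamma_x:\mathbb R^n\to\mathbb R^n$, smooth in $x$, such that
$$D^2h_i(x)[v,v]+Dh_i(x)\Gamma_x(v)=0\qquad\text{for all }x,i\text{ and }v\in V_i(x).\tag{3}$$
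This says that all level sets are totally geodesic for one affine connection.

**Proposition 1.** *Suppose the $V_i$ and their intersections have constant dimensions. If (2) holds, the suite admits Algorithm 1a. If (3) holds, it admits Algorithm 1b.*

*Proof.* We first construct a retraction such that
$$H_i(x)\xi=0\ \Longrightarrow\ h_i(x\boxplus\xi)=h_i(x).\tag{4}$$

Under (2), multiply $E$ by a smooth positive function so that its columns are bounded in a complete Riemannian metric on $M$. This preserves (2). Let $x\boxplus\xi$ be the time-one flow of $\dot x=E(x)\xi$, which exists for all $\xi$. For $\xi\in W_i$, the output $h_i$ is constant along the flow, so (4) holds.

Under (3), solve $\ddot x=\Gamma_x(\dot x)$ and put $r=Dh_i(x)\dot x$. Let $Q$ be the symmetric bilinear map whose quadratic form is the left side of (3). The vector $v=\dot x-Dh_i^\dagger r$ lies in $V_i$, so
$$\dot r=Q[\dot x,\dot x]=Q[\dot x-v,\dot x+v]=O(\|r\|)$$
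on compact time intervals. By Grönwall's inequality, $r(0)=0$ implies $r\equiv0$. Choose a smooth $\rho>0$ such that solutions from $x$ with speed below $\rho(x)$ exist until time one. Let $x\boxplus\xi$ be the endpoint for the initial velocity $\xi/\sqrt{1+\|\xi\|^2/\rho(x)^2}$. This gives (4), with $E=I$.

For P1 and P2 we follow the argument of [1]. Compatibility gives $\operatorname{Im}P\subset W:=\ker H_i(\hat x)$, so (4) proves the support claim. Both $\delta$ and the columns of $(I-KG)P$ lie in $W$. In particular, $h_i(\hat x^+)=h_i(\hat x)$. In version 1a, $\ker H_i(\hat x^+)=W$ by (2). In version 1b, differentiating (4) at $\delta$ along $W$ gives $H_i(\hat x^+)JW=0$. This proves P2.

For $N=0$, write $P=LL^T$. Then $K=L(GL)^\dagger$, and so $G(I-KG)P=0$. In version 1a, $\ker H_j(\hat x^+)=\ker G(0)$. In version 1b, $H_j(\hat x^+)J=G(\delta)$. This proves P1. Property P3 is proved in Appendix A. ∎

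### B. Three sensors without reset

**Theorem 1.** *Every regular suite of three sensors on a contractible domain satisfies (2). It therefore admits Algorithm 1a.*

*Proof.* We carry out the three-subspace decomposition smoothly in $x$. Sums and intersections of smooth subbundles are smooth when their dimensions are constant. They have smooth complements, and they have global smooth bases because $M$ is contractible.

Put $V=V_1+V_2+V_3$ and $Z=V_1\cap V_2\cap V_3$. Choose $Z_{ij}$ with $V_i\cap V_j=Z\oplus Z_{ij}$. For $\{i,j,k\}=\{1,2,3\}$, put
$$U_i=V_i\cap(V_j+V_k),\qquad U_i^0=Z\oplus Z_{ij}\oplus Z_{ik}\subset U_i.$$
By the dimension formula, $\dim U_i-\dim U_i^0$ equals the constant
$$s=\sum_a\dim V_a-\sum_{a<b}\dim(V_a\cap V_b)+\dim Z-\dim V\tag{5}$$
for each $i$.

Choose a basis $f_1,\dots,f_s$ of a complement of $U_3^0$ in $U_3$. Write $f_l=e_l+e_l'$ with smooth $e_l\in V_1$ and $e_l'\in V_2$. Then $e_l\in U_1$ and $e'_l\in U_2$.

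The $e_l$ are independent modulo $U_1^0$. To see this, suppose $\sum c_le_l=a+b$ with $a\in V_1\cap V_2$ and $b\in V_1\cap V_3$. Then
$$\sum c_lf_l-b=a+\sum c_le_l'\in V_2\cap V_3.$$
Hence $\sum c_lf_l\in U_3^0$, and all $c_l$ vanish. Likewise, the $e_l'$ are independent modulo $U_2^0$.

With $R_i$ a complement of $U_i$ in $V_i$, we obtain
$$\begin{aligned}
V_1&=U_1^0\oplus\operatorname{span}(e_l)\oplus R_1,\\
V_2&=U_2^0\oplus\operatorname{span}(e'_l)\oplus R_2,\\
V_3&=U_3^0\oplus\operatorname{span}(e_l+e'_l)\oplus R_3.
\end{aligned}$$
Bases of $Z$, the $Z_{ij}$ and the $R_i$, together with the $e_l$ and $e_l'$, thus span $V$. Substituting these decompositions into (5) gives
$$\dim V=\dim Z+\sum_{i<j}\dim Z_{ij}+\sum_i\dim R_i+2s,$$
so these vectors form a basis of $V$. Add a basis of a complement of $V$, and take all the vectors as the columns of $E$. Each $V_i$ is spanned by constant combinations of these columns, which is (2). ∎

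*Illustration in the plane.* For three scalar sensors with pairwise independent gradients, write $Dh_3=\alpha Dh_1+\beta Dh_2$. Let $E^{-1}$ have rows $\alpha Dh_1$ and $\beta Dh_2$. The three Jacobians are then multiples of $(1,0)$, $(0,1)$ and $(1,1)$, however nonlinear the sensors are.

### C. Four sensors with reset

Four lines in a plane have a cross-ratio, which no frame can change, so (2) usually fails for four sensors. However, the frames of the four triples can be combined.

**Lemma 1.** *Condition (2) implies (3). Moreover, if a suite is jointly observable on $M$ and each sub-suite obtained by deleting one sensor satisfies (2), then the whole suite satisfies (3).*

*Proof.* For a frame $E$, put $B[u,v]=DE[u]\,E^{-1}v$. Suppose (2) holds for sensor $i$. Differentiating $Dh_i(x)E(x)\eta=0$, with $\eta\in W_i$ fixed, gives
$$D^2h_i[u,v]+Dh_i\,B[u,v]=0\qquad(u\in\mathbb R^n,\ v\in V_i).\tag{6}$$
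Taking $\Gamma(v)=B[v,v]$ proves the first claim.

For the second, let $B_j$ come from the frame of the sub-suite that omits sensor $j$. Define
$$\Pi_j=\Big(\sum_l Dh_l^TDh_l\Big)^{-1}Dh_j^TDh_j,\qquad \Gamma(v)=\sum_jB_j[\Pi_jv,v].$$
The inverse exists by joint observability, and $\sum_j\Pi_j=I$. For $v\in V_i$ we have $\Pi_iv=0$, so the one frame that ignores sensor $i$ contributes nothing. By (6),
$$Dh_i\,\Gamma(v)=-\sum_{j\ne i}D^2h_i[\Pi_jv,v]=-D^2h_i[v,v].\qquad∎$$

**Theorem 2.** *Every regular suite of four sensors, on any open set $M$, satisfies (3). It therefore admits Algorithm 1b.*

*Proof.* Condition (3) is affine in $\Gamma$, so local solutions can be combined by a partition of unity. Its solvability does not depend on coordinates: if $\tilde\Gamma$ works for the sensors $h_i\circ\psi$, then $\Gamma(D\psi\,v)=D\psi\,\tilde\Gamma(v)+D^2\psi[v,v]$ works for the $h_i$.

Apply the constant rank theorem to $(h_1,\dots,h_4)$. In a coordinate box $(x',x'')$, the sensors depend only on $x'$, and they form a regular, jointly observable suite in $x'$. Theorem 1 applies to each triple, and Lemma 1 gives a solution $\Gamma'$ in $x'$. Take $\Gamma=(\Gamma',0)$. ∎

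### D. Necessary conditions for lock-in

We now show that no choice of iteration or reset can avoid (3).

**Lemma 2.** *Suppose a Gaussian filter locks a suite.*

1. *Equation (3) has a solution $\Gamma_x$ at each point of joint observability.*
2. *Suppose the filter is reset-free. On any open set where the suite is jointly observable and $h_i$ has constant rank, $\ker H_i(x)$ is locally constant along each level set of $h_i$.*

*Proof.* Fix such a point $\hat x$, a sensor $i$, and a nonzero $\xi\in W=\ker H_i(\hat x)$. Choose $j$ with $H_j\xi\ne0$ and put $a=H_j^TH_j\xi$, so that $a^T\xi>0$. Let $\Pi$ be the orthogonal projector onto $W\cap a^\perp$, and set
$$P=\frac{\xi\xi^T}{a^T\xi}+\Pi.$$
Then $\operatorname{Im}P=W$ and $Pa=\xi$. The belief $(\hat x,P)$ is compatible with $h_i(x)=h_i(\hat x)$.

Update it by sensor $j$ with innovation $z=t(H_jPH_j^T+N)H_j\xi$. By (1), the correction is $\delta_t=t\xi+o(t)$, and $H_i\delta_t=0$ exactly. Put $v=E(\hat x)\xi$ and $\Gamma_{\hat x}(v)=\frac{d^2}{dt^2}(\hat x\boxplus t\xi)|_{t=0}$. Taylor's formula gives
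$$h_i(\hat x\boxplus\delta_t)-h_i(\hat x)=\frac{t^2}{2}\Big(D^2h_i[v,v]+Dh_i\,\Gamma_{\hat x}(v)\Big)+o(t^2).\tag{7}$$
The left side vanishes by lock-in, which proves the first claim.

Without reset, $\operatorname{Im}P^+=W$, so $H_i(\hat x\boxplus\delta_t)\eta=0$ for every $\eta\in W$. Differentiating at $t=0$ gives $DH_i(\hat x)[v]\,\eta=0$. Thus the smooth map $x\mapsto\ker H_i(x)$ has zero derivative in every direction $v\in V_i(x)$. ∎

When (3) is unsolvable, (7) shows that some updates violate the constraint at second order in the innovation, as the ordinary EKF does.

Lemma 2 also shows that regularity cannot simply be dropped from Theorems 1 and 2. For the sensors $x_1$, $x_2$ and $x_2-x_1^2$, equation (3) is contradictory at $x=0$, $v=(1,0)$.

### E. Thresholds for generic sensors

A *type* is a list $(n;p_1,\dots,p_m)$ with $1\le p_i<n$. A statement holds for a *generic suite* of that type if, for every large enough $k$, it holds for Lebesgue-almost every suite of polynomial maps of degree at most $k$.

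Call a type *rigid* if, for some matrices $A_i\in\mathbb R^{p_i\times n}$, the linear map
$$(b_1,\dots,b_m,e)\longmapsto(b_iA_i+A_ie)_{i=1}^m,\qquad b_i\in\mathbb R^{p_i\times p_i},\ e\in\mathbb R^{n\times n},\tag{8}$$
is onto. Its minors are polynomials in $A=(A_i)$, so it is then onto outside a proper algebraic set.

**Theorem 3.** *If a type is rigid, a generic suite admits Algorithm 1a near each point of an open dense set. Otherwise, a generic suite cannot be locked by any reset-free Gaussian filter on any nonempty open set. When all $p_i=p$, the type is rigid exactly when*
$$m<\frac{n^2}{p(n-p)}.\tag{9}$$

*Proof.* The map (8) is the differential at the identity of $(B_1,\dots,B_m,F)\mapsto(B_iA_iF)_i$. Suppose it is onto for $A_i=Dh_i(x_0)$. The submersion theorem gives smooth invertible matrices with $Dh_i(x)=B_i(x)A_iF(x)$ near $x_0$. Then $E=F^{-1}$ satisfies (2). For a generic suite of rigid type, this condition and local regularity hold on an open dense set, and Proposition 1 applies.

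For a non-rigid type, ruling out (2) is not enough, because Lemma 2 allows $\ker H_i$ to vary from one level set to the next. Appendix B shows that this extra freedom does not help.

Finally, Popov [16, Thm. 3] proved that $SL_n(\mathbb C)$ has an open orbit on the product of $m$ Grassmannians of $p$-planes exactly when (9) holds. Such an orbit exists exactly when (8) is onto for some complex $A$. Since the minors have real coefficients, this is equivalent to rigidity. ∎

**Theorem 4.** *Let all $p_i=p$, and put*
$$q=n-p,\qquad \bar m=\frac{n(n-1)(n+2)}{p\,q\,(q+1)}.$$

1. *If $m>\bar m$, a generic suite cannot be locked by any Gaussian filter on any nonempty open set.*
2. *A generic suite admits Algorithm 1b near each point of an open dense set if*
$$m\le\Big\lceil\frac{n^2}{pq}\Big\rceil,\qquad\text{or if}\qquad p>q\ \text{ and }\ m\le\frac{n(n+1)}{q(q+1)}.\tag{10}$$
*These cases include every $m\le\frac{\max(p,q)}{n}\,\bar m$, and hence every $m\le\bar m/2$.*

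*Proof.* Fix a point and Jacobians $A_i$ of full rank. Consider the linear map
$$\Gamma\longmapsto\big(A_i\Gamma|_{\ker A_i}\big)_{i=1}^m.$$
Its target has dimension $mp\binom{q+1}2$. Its kernel contains the $n$-dimensional space of maps $v\mapsto\ell(v)v$ with $\ell$ linear. Its rank is therefore at most $n\binom{n+1}2-n$, and it is not onto when $m>\bar m$.

The Hessians of the sensors at this point can be chosen freely. Thus (3) is unsolvable there for almost every suite. Since $mp>\bar mp\ge n$, almost every suite is also jointly observable there. Apply this to all rational points. Every nonempty open set contains one, so Lemma 2 proves the first claim.

If $m<\lceil n^2/(pq)\rceil$, the type is rigid, and (2) implies (3). If $m=\lceil n^2/(pq)\rceil$, every sub-suite of size $m-1$ has rigid type, and $mp>n$. Lemma 1 then gives (3) locally on an open dense set.

In the second case of (10), Lemma 3 in Appendix C shows that a quadratic form can be prescribed independently on $m$ generic $q$-dimensional subspaces. Coordinate by coordinate, prescribe $\Gamma(v)=-Dh_i^\dagger D^2h_i[v,v]$ on each $V_i$. This linear system is onto, so its least-norm solution is smooth in $x$ and solves (3). Proposition 1 applies in each case.

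The last statement follows from $\frac qn\bar m\le\frac{n^2}{pq}$ and $\frac pn\bar m\le\frac{n(n+1)}{q(q+1)}$. ∎

Taking $n=2$ and $p=1$, and restricting a generic suite to a disc on which it is regular, gives the following.

**Corollary 1.** *Theorem 1 is false for four sensors, and Theorem 2 is false for five. This holds even if Algorithm 1a is replaced by any reset-free Gaussian filter, Algorithm 1b by any Gaussian filter, and only lock-in on some open subset is required.*

The table gives the largest number of generic sensors for $n=9$, the dimension of the extended pose in [1].

| Outputs per sensor | 1 | 3 | 6 | 8 |
|---|---|---|---|---|
| Without reset | 10 | 4 | 4 | 10 |
| With reset | 11 | 5 to 6 | 7 to 11 | 45 to 49 |

The IterIEKF locks infinitely many invariant three-output sensors on this state space. No Gaussian filter locks seven generic ones.

## IV. Application to a Cable-Suspended Load

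The crane of [1] treats an encoder reading of cable length as exact. Consider instead a point load at $x\in\mathbb R^n$, held by taut cables from distinct anchors $a_1,\dots,a_m$. We use the sensors $h_i(x)=\frac12\|x-a_i\|^2$. Away from the anchors, conditions (2) and (3) are the same for these sensors as for the ranges.

With $v_i=a_i-x$, condition (3) becomes
$$v_i\cdot\Gamma(\xi)=\|\xi\|^2\qquad\text{whenever }\xi\perp v_i.\tag{11}$$

**Theorem 5.** *Let $n\in\{2,3\}$.*

1. *If the anchors lie in a hyperplane, the suite admits Algorithm 1a on either open half-space, for any $m$.*
2. *If the anchors are the $n+1$ vertices of a simplex, the suite admits Algorithm 1a on its interior.*
3. *If $m=n+2$, the suite admits Algorithm 1b on an open dense set.*
4. *If $m\ge n+3$ and the anchors do not lie in a hyperplane, no Gaussian filter locks the suite on any nonempty open set.*

*Proof.* For 1), take the hyperplane to be $x_n=0$. As in classical trilateration, all sensors are affine in $\psi(x)=(x_1,\dots,x_{n-1},\|x\|^2/2)$. Thus $E=(D\psi)^{-1}$ satisfies (2) wherever $x_n\ne0$.

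For 2), let $\lambda_i(x)$ be the barycentric coordinates, so that $\sum\lambda_iv_i=0$. Let $E^{-1}$ have rows $\lambda_1v_1^T,\dots,\lambda_nv_n^T$. Wherever all $\lambda_i\ne0$, the Jacobians are nonzero multiples of the coordinate rows and of $(1,\dots,1)$.

For 3), by 1) and Lemma 1 we may assume that the anchors do not lie in a hyperplane. The suite is then jointly observable. For each subset of anchors contained in a hyperplane, remove one such hyperplane from $\mathbb R^n$. On the remaining set, every sub-suite of $n+1$ sensors has one of the two frames above, and Lemma 1 applies. In all three cases the rank conditions of Proposition 1 hold on the stated domains.

For 4), the suite is jointly observable. By Lemma 2, it suffices to show that (11) cannot be solvable throughout an open set. We keep $n+3$ anchors that do not lie in a hyperplane.

We use an interpolation identity. Let $\xi_1,\dots,\xi_5$ be pairwise nonparallel vectors in a plane, and let $d_{ij}$ be their determinants for a fixed area form. Every cubic form $C$ satisfies
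$$\Delta:=\sum_{i=1}^5\frac{C_i}{\prod_{j\ne i}d_{ij}}=0,\qquad C_i=C(\xi_i).\tag{12}$$
After scaling to $\xi_i=(1,t_i)$, this is the vanishing fourth divided difference of a cubic.

In the first two cases below, (11) makes $C_i$ and $d_{ij}$ explicit polynomials in $x$. The rational function $\Delta$ would then vanish identically. To contradict this, we find a point where $\xi_2=s\xi_1$, $s\ne0$, and no other pair is parallel. There,
$$d_{12}\Delta\longrightarrow\frac{C_1-C_2/s^3}{d_{13}d_{14}d_{15}},\tag{13}$$
and it remains to check that the numerator is nonzero.

*Five anchors in the plane.* Let $R$ be a quarter turn, $\xi_i=Rv_i$, and $C(\xi)=(R^{-1}\xi)\cdot\Gamma(\xi)$. Then $C_i=\|v_i\|^2$ and $d_{ij}=\det(v_i,v_j)$.

The Sylvester–Gallai theorem states that a finite non-collinear set in the real projective plane has a line through exactly two of its points. Label such a pair $a_1,a_2$, and take a general point $x$ on their line. Only the pair $\xi_1,\xi_2$ is parallel there. The numerator in (13) is $\|v_1\|^2(1-1/s)$, which is nonzero because $a_1\ne a_2$.

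*Six anchors in space, one of which is not collinear with any two others.* Call this anchor $a_0$, and put
$$X=x-a_0,\qquad b_i=a_i-a_0,\qquad \xi_i=X\times b_i\in X^\perp.$$
Equation (11) for anchors $0$ and $i$ gives $X\cdot\Gamma(\xi_i)=-\|\xi_i\|^2$ and $b_i\cdot\Gamma(\xi_i)=0$. For $C(\xi)=(\xi\times X)\cdot\Gamma(\xi)$, we obtain
$$C_i=(b_i\cdot X)\|\xi_i\|^2,\qquad d_{ij}=\det(X,b_i,b_j).$$
The five directions $b_i$ are distinct and not coplanar. By Sylvester–Gallai, we may assume that $\operatorname{span}(b_1,b_2)$ contains no other $b_i$. Take a general $X$ in this plane. The numerator in (13) is $\|\xi_1\|^2(b_1-b_2/s)\cdot X$. It is nonzero because $b_1-b_2/s$ is a nonzero vector parallel to $X$.

*Six anchors in space, each collinear with two others.* There are two distinct lines with at least three anchors each. If they shared an anchor, five anchors would be coplanar, and the sixth could not be collinear with two others. Hence they are skew, and carry $a_1,a_2,a_3$ and $a_4,a_5,a_6$ respectively.

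Take $x$ off both lines. Let $\mathcal P_1=\operatorname{span}(v_1,v_2,v_3)$ and $\mathcal P_2=\operatorname{span}(v_4,v_5,v_6)$, with normals $\nu_1,\nu_2$, and let $c$ span $\mathcal P_1\cap\mathcal P_2$. Write line $k$ as $x+\{v\in\mathcal P_k:v\cdot w_k=1\}$.

Let $\Gamma[\cdot,\cdot]$ be the symmetric bilinear form of $\Gamma$. By polarizing (11), the linear map
$$T\xi=\Gamma[\nu_1,\xi]-(\nu_1\cdot\xi)w_1$$
preserves $v_i^\perp$ for $i=1,2,3$. Its transpose thus has three distinct eigendirections in $\mathcal P_1$, and is scalar on that plane. Hence $c\cdot T\nu_2=0$. Exchanging the two lines, we get
$$(\nu_1\cdot\nu_2)(c\cdot w_1)=c\cdot\Gamma[\nu_1,\nu_2]=(\nu_1\cdot\nu_2)(c\cdot w_2).$$
If $c\cdot w_1=c\cdot w_2$, the lines either meet at $x+c/(c\cdot w_1)$ or are both parallel to $c$. They are skew, so $\nu_1\cdot\nu_2=0$.

The polynomial $(v_1\times v_2)\cdot(v_4\times v_5)$ would therefore vanish identically. Its quadratic part is $(x\times e)\cdot(x\times f)$, with $e=a_2-a_1$ and $f=a_5-a_4$. At $x=e+f$ this equals $-\|e\times f\|^2\ne0$, a contradiction. ∎

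Thus any number of cables from a flat ceiling can be locked. Cables from the eight corners of a room cannot be locked by a Gaussian filter, even on an arbitrarily small workspace.

## V. Conclusion

Under constant-rank conditions, the update guarantees of the IterIEKF require no symmetry for three sensors on a contractible domain, or for four sensors if the covariance is reset. These are the largest numbers valid for all such suites. Above the thresholds of Theorems 3 and 4, lock-in requires a non-generic relation between the sensors, such as a common group action or coplanar anchors.

The constructions concern the update only, and do not provide the log-linear propagation of invariant filtering. The lower bounds do not cover estimators that store old readings and project onto them, or that estimate a lifted state. We have not determined the exact threshold with reset for general $p>1$, nor which layouts of $n+2$ anchors can be locked without reset.

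## Appendix A. Convergence to the Observed Set

We prove P3 from (4) and the rank assumptions of Proposition 1. Write $P=LL^T$ with $L$ of full column rank $r$. The common level set $\Sigma$ of the sensors in $S$ through $\hat x$ is a submanifold of dimension $r$. By (4), the map $u\mapsto\hat x\boxplus Lu$ takes values in $\Sigma$. It is an immersion at $0$, hence a local diffeomorphism onto $\Sigma$.

The restriction of $h_j$ to $\Sigma$ has constant rank. So does $f(u)=h_j(\hat x\boxplus Lu)$ near $0$, and $Df^\dagger$ is smooth there. With $\xi=Lu$, the iteration is
$$u\leftarrow T(u,y)=Df(u)^\dagger\big(y-f(u)+Df(u)u\big).$$
Both $T$ and $\partial_uT$ vanish at $(0,f(0))$. For $y$ near $f(0)$, the map $T(\cdot,y)$ is therefore a contraction of a small closed ball, with ratio at most $1/2$. The iterates converge to a point $u^*$ with $\|u^*\|\le2\|T(0,y)\|$.

Since $u^*\in\operatorname{Im}Df(u^*)^\dagger$, we have $Df(u^*)^\dagger Df(u^*)u^*=u^*$. The fixed-point equation then says that $y-f(u^*)$ is orthogonal to $\operatorname{Im}Df(u^*)$.

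By the constant rank theorem, the local image of $f$ is a submanifold. It contains $y=h_j(x)$ because $x\in\Sigma$ is near $\hat x$. A sufficiently short nonzero chord of this submanifold cannot be normal to it at an endpoint. Hence $f(u^*)=y$.

Finally, P1 and P2 give $\operatorname{Im}P^+\subset\bigcap_{i\in S\cup\{j\}}\ker H_i(\hat x^+)$. We have $(I-KG)P=L(I-Df^\dagger Df)L^T$, and $J$ is invertible for small $\delta$. Both spaces thus have dimension $r-\operatorname{rank}Df$, and they are equal. ∎

## Appendix B. The Reset-Free Lower Bound

We complete the proof of Theorem 3 by counting Taylor coefficients, the classical way to show that a function is not a superposition of smooth functions of fewer variables.

Let the type be non-rigid. Then $\sum p_i>n$, since otherwise the term $A_ie$ alone makes (8) onto for generic $A$. Let $\mathcal A$ be the set of tuples $A$ for which each $A_i$ has full rank, the common kernel is zero, and (8) has maximal rank. This set is open and has full measure.

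On $\mathcal A$, the images of (8) are the tangent spaces of the orbits $\{(B_iA_iF)_i\}$. They form an involutive distribution of positive codimension. By the Frobenius theorem, $\mathcal A$ is covered by countably many open sets $\mathcal O$, each carrying a smooth function $\varphi$ that is locally constant along orbits and has one nowhere-vanishing partial derivative.

Translations of the state preserve Lebesgue measure on polynomial suites, and every nonempty open set contains a rational point. It therefore suffices to prove the following for each $\mathcal O$: the suites with $(Dh_i(0))_i\in\mathcal O$ that have a reset-free locking filter near $0$ form a null set.

*A differential identity.* Take such a suite and filter, and put $\tilde H_i(x)=H_i(x)E(0)^{-1}$. Choose a local section $\sigma_i$ of the submersion $h_i$ with $\sigma_i(h_i(0))=0$, and put $F_i=\tilde H_i\circ\sigma_i$.

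By Lemma 2, $\tilde H_i(x)$ and $F_i(h_i(x))$ have the same kernel near $0$. They therefore differ by an invertible left factor, which tends to the identity as $x\to0$. Also, $\tilde H_i(x)$ differs from $Dh_i(x)$ by the common right factor $E(x)E(0)^{-1}$. Consequently,
$$\varphi\big(Dh_1(x),\dots,Dh_m(x)\big)=\varphi\big(F_1(h_1(x)),\dots,F_m(h_m(x))\big)\tag{14}$$
near $0$. Each $F_i$ is a function of only $p_i\le n-1$ variables, and $F_i(h_i(0))=Dh_i(0)$.

*Counting coefficients.* The nonvanishing partial derivative of $\varphi$ corresponds to an entry $\partial u/\partial x_b$, where $u$ is one scalar output of one sensor. Apply $\partial^\alpha$ to (14) at $0$, for $1\le|\alpha|\le k-1$. The only derivatives of $u$ of order $|\alpha|+1$ occur in a term
$$\sum_{l=1}^nc_l\,\partial^\alpha\partial_lu(0),\qquad c_b\ne0,$$
where the $c_l$ depend only on $(Dh_i(0))_i$.

Use induction on the total degree, and then on the exponent of $x_b$. This determines every coefficient of $u$ whose monomial has degree between $2$ and $k$ and is divisible by $x_b$. These coefficients are fixed smooth functions of the other coefficients of the suite and of the Taylor coefficients of the $F_i$ of orders $1$ to $k-1$.

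The number of determined coefficients is
$$\binom{k-1+n}{n}-1\sim\frac{k^n}{n!}.$$
The number of added parameters is at most
$$\sum_inp_i\binom{k-1+p_i}{p_i}=O(k^{n-1}).$$
For $k$ large, depending only on the type, the first number exceeds the second. The suites in question then lie in the smooth image of a manifold of lower dimension, which is a null set. ∎

## Appendix C. Prescribing a Quadratic Form on Subspaces

Quadrics containing generic linear spaces were studied in general in [17]. We prove the case needed here.

**Lemma 3.** *If $2q<n$ and $mq(q+1)\le n(n+1)$, then for $(X_1,\dots,X_m)\in(\mathbb R^{n\times q})^m$ outside a proper algebraic set, the map $Q\mapsto(X_i^TQX_i)_i$ between spaces of symmetric matrices is onto.*

*Proof.* The minors of this map are real polynomials, so we may work over $\mathbb C$. We bound the dimension of
$$\mathcal Z=\{(Q,X_1,\dots,X_m):X_i^TQX_i=0\text{ for all }i\}.$$
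Symmetric matrices of rank $r$ have codimension $\binom{n-r+1}2$. For such a $Q$, the equation $X^TQX=0$ reduces to $Y^TY=0$ with $Y\in\mathbb C^{r\times q}$.

A solution $Y$ of rank $j$ has an isotropic column space, so $j\le\min(q,r/2)$. Isotropic $j$-planes form a variety of dimension $j(r-j)-\binom{j+1}2$. The solutions of rank $j$ thus have codimension
$$c(j)=(r-j)(q-j)+\frac{j(j+1)}2.$$

If $r\ge2q$, then
$$c(j)-\binom{q+1}2=(q-j)(r-2j)-\binom{q-j+1}2\ge0.$$

If $r<2q$, then $c$ is nonincreasing on $[0,r/2]$. With $t=q-r/2$, this gives $c(j)\ge\binom{q+1}2-\frac{t(t+1)}2$. Since $2q<n$,
$$\frac tq\le\frac{n-r}n,\qquad\frac{t+1}{q+1}\le\frac{n-r+1}{n+1},$$
and hence $m\,\frac{t(t+1)}2\le\binom{n-r+1}2$.

In both cases, the part of $\mathcal Z$ with $\operatorname{rank}Q=r$ has codimension at least $m\binom{q+1}2$. The generic fibre over $(X_1,\dots,X_m)$ therefore has at least this codimension. That fibre is the kernel of the stated map, so the map is onto. ∎
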